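# Can Serial Dependence Improve Principal Component Analysis? Sharp Bounds for Gaussian and Linear Time Series

Claude

*Autonomous unpublished manuscript*

**Summary.** The sampling error of principal component analysis (PCA) changes when the data are serially dependent. We ask how much *smaller* it can be than for independent Gaussian data.

For Gaussian linear processes of fixed dimension $p\ge3$, with distinct eigenvalues and a square integrable spectrum, we find the exact trade-off between the average variances of the loadings and of the proportions of variation. Either can be made arbitrarily small, but they cannot both fall below $p(p-2)/\{(p-1)(p+2)\}$ times their classical values. A related sharp inequality covers non-Gaussian innovations with finite fourth moments.

When $p$ is proportional to the sample size, we consider a spiked covariance matrix with uniformly random leading eigenvectors. The series may be any stationary Gaussian process, or any linear process with independent innovation entries and bounded fourth moments, whose sample mean is consistent. Independent sampling is then asymptotically the best case: dependence can neither reduce the inflation of the proportion of variation nor bring the leading sample loadings closer to the true ones. No mixing or diagonalizability condition is needed.

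*Keywords:* Design effect, Loadings, PCA, Proportion of variation, Spiked covariance, Time series.

## 1. Introduction

Much of the data to which PCA is applied are recorded over time, whereas the standard sampling theory (Anderson, 2003) concerns independent observations. Zhang and Tong (2022) gave the limiting distributions of the eigenvalues, the loadings and the proportion of variation for linear time series, building on Hannan (1976) and extending Taniguchi and Krishnaiah (1987). In their simulations the classical standard errors are sometimes too small and sometimes too large. The second outcome means that a dependent sample can be more accurate than an independent one of the same size. How far can this go?

Familiar statistics point in opposite directions. Negative autocorrelation can make the asymptotic variance of a sample mean as small as we please, but no autocorrelation reduces that of the sample variance of a scalar Gaussian series. PCA lies between these cases because of lead–lag relations among the principal components (PCs). For fixed $p$ we show that dependence can move error from one part of the analysis to another, but can remove only a fraction $O(1/p)$ of the total. The constants are sharp.

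Our main result concerns $p/n\to c\in(0,\infty)$, where PCA is inconsistent and variance calculations no longer settle the question. For independent data with a spiked covariance matrix, the limits of the leading eigenvalues and loadings are known (Baik, Ben Arous and Péché, 2005; Baik and Silverstein, 2006; Paul, 2007). We prove that, for most orientations of the spikes, these limits are one-sided bounds for Gaussian and linear time series with otherwise unrestricted dynamics and a consistent sample mean.

The closest comparison that we know is due to Hong, Balzano and Fessler (2018). For independent samples with a given average noise variance, they showed from explicit formulae that equal variances are best for PCA. For time series, explicit formulae are available under structural assumptions. Liu, Aue and Paul (2015) treated the bulk spectrum for summable, simultaneously diagonalizable coefficient matrices. Ding and Yang (2021) and Burda and Jarosz (2022) treated covariances that factor into a spatial and a temporal part. Without such assumptions the sample spectrum need not even converge. We therefore prove a differential inequality that every boundedly supported limit point must obey.

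Section 2 treats linear processes of fixed dimension, and Section 3 the Gaussian case. Section 4 contains the high-dimensional theorem. Three examples in Section 5 mark the limits of the results, and Section 6 concludes. One lemma is proved in the Appendix.

## 2. A sharp inequality for linear processes

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Let $p\ge3$ and
$$X(t)=\sum_{j\ge0}G(j)e(t-j),\qquad \sum_j\|G(j)\|_F^2<\infty. \tag{1}$$
Its covariance matrix is $\Gamma=\Phi\Lambda\Phi^T$, with eigenvalues $\lambda_k$ and eigenvectors $\phi_k$. The sample covariance matrix $C_n$ of $X(1),\dots,X(n)$ is centred at the sample mean and has divisor $n$. It has eigenvalues $l_1\ge\dots\ge l_p$ and unit eigenvectors (loadings) $a_k$. The proportions of variation are $\gamma_k=\sum_{i\le k}\lambda_i/\operatorname{tr}\Gamma$ and $r_k=\sum_{i\le k}l_i/\operatorname{tr}C_n$.

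**Assumption 1.** The $e(t)$ are i.i.d. $p$-vectors with mean zero, identity covariance and finite fourth cumulants $\kappa_{abcd}$. The spectral density of $X$ is square integrable, and $\lambda_1>\dots>\lambda_p>0$.

Put $Q(j)=\Lambda^{-1/2}\Phi^TG(j)$, $q(\omega)=\sum_jQ(j)e^{-\mathrm ij\omega}$ and $D=qq^*$. Let $\langle\cdot\rangle$ denote the average over $\omega\in(-\pi,\pi)$. Then $D\succeq0$ and $\langle D\rangle=\sum_jQ(j)Q(j)^T=I$. The next lemma restates Corollary 1 and Theorem 1 of Zhang and Tong (2022).

**Lemma 1.** *Under Assumption 1, $\sqrt n(\Lambda^{-1/2}\Phi^TC_n\Phi\Lambda^{-1/2}-I)$ converges in law to a centred Gaussian matrix $\Xi=(\xi_{ij})$ with*
$$\mathrm E\,\xi_{ij}\xi_{kl}=\langle D_{ik}\overline{D_{jl}}+D_{il}\overline{D_{jk}}\rangle+\sum_{s,t}\sum_{a,b,c,d}\kappa_{abcd}Q_{ia}(s)Q_{jb}(s)Q_{kc}(t)Q_{ld}(t). \tag{2}$$
*With the sign convention $a_k^T\phi_k\ge0$, the limits of $\sqrt n(l_k-\lambda_k)$, $\sqrt n(r_k-\gamma_k)$ and $\sqrt n(a_k-\phi_k)$ are*
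$$\lambda_k\xi_{kk},\qquad \sum_i\frac{\{1(i\le k)-\gamma_k\}\lambda_i}{\operatorname{tr}\Gamma}\,\xi_{ii},\qquad \sum_{i\ne k}\frac{\sqrt{\lambda_i\lambda_k}}{\lambda_k-\lambda_i}\,\xi_{ik}\phi_i. \tag{3}$$

Let $\eta_k^2$ and $\Sigma_k$ be the variance and covariance matrix of the last two limits. The subscript IND marks their values for independent Gaussian data.

The limits for $r_1,\dots,r_{p-1}$ form a basis of the contrasts among the $\xi_{ii}$. With $\bar\xi=\operatorname{tr}\Xi/p$, we therefore define
$$\delta_E=\frac{\sum_i\mathrm E\xi_{ii}^2}{2p},\qquad \delta_P=\frac{\sum_i\mathrm E(\xi_{ii}-\bar\xi)^2}{2(p-1)},\qquad \delta_L=\frac{\sum_{i\ne j}\mathrm E\xi_{ij}^2}{p(p-1)}.$$
These are the mean design effects, in the sense of Rao and Scott (1981), of the eigenvalues, the proportions and the loadings. Each is the mean of the limit of the classical Wald statistic, divided by its degrees of freedom. Each equals 1 for independent Gaussian data.

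**Theorem 1.** *Under Assumption 1,*
$$2\delta_E+(p-1)\delta_L\ge p-2.$$
*If $X$ is Gaussian, the right side can be replaced by $p$. For every $\Gamma$, both constants are best possible.*

*Proof.* The left side is $\mathrm E\|\Xi\|_F^2/p$. Put $A_{st}=Q(s)^TQ(t)$. By (2) and the symmetry of $\kappa$,
$$\mathrm E\|\Xi\|_F^2=\langle(\operatorname{tr}D)^2+\operatorname{tr}(D\bar D)\rangle+\sum_{s,t}\big\{\operatorname{Var}(e^TA_{st}e)-\|A_{st}\|_F^2-\operatorname{tr}A_{st}^2\big\}, \tag{4}$$
where $e=e(0)$. Both $D$ and $\bar D$ are positive semidefinite, and $\langle\operatorname{tr}D\rangle=p$. So the first term is at least $p^2$. The second vanishes for Gaussian processes, and in general is at least
$$-2\sum_{s,t}\|A_{st}\|_F^2=-2\Big\|\sum_sQ(s)Q(s)^T\Big\|_F^2=-2p.$$

For sharpness, fix $\tau\ge1$ and a unit vector $v\in\mathbb C^p$ with $v^Tv=0$. Divide $(0,\pi/\tau)$ into equal intervals, one for each signed permutation matrix $O$. On that interval let the first column of $q$ be $\sqrt{\tau p}\,Ov$ and the other columns be zero, so that
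$$D=\tau p\,Ovv^*O^T. \tag{5}$$
Put $q=0$ on the rest of $(0,\pi)$ and $q(-\omega)=\overline{q(\omega)}$. Then $q$ has real Fourier coefficients, $\langle D\rangle=I$, and the first term of (4) is $\tau p^2$. If the innovation entries are independent random signs, the second term is $-2p$. Take $\tau=1$.

This filter is two-sided. To obtain the form (1), take its Fejér means $q_N$, delay them, and multiply on the left by $\langle q_Nq_N^*\rangle^{-1/2}$, which tends to $I$. This gives finite moving averages satisfying Assumption 1. Their covariances (2) converge to those of $q$, because $q_N\to q$ in $L^4$. $\square$

Independent Gaussian data give the value $p+1$. The possible saving is thus a fraction $1/(p+1)$ of the total for Gaussian processes, and $3/(p+1)$ in general.

## 3. The exact trade-off for Gaussian processes

For the two statistics on which the interpretation of a PCA rests, a single constraint describes everything that can happen to the mean design effects.

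**Theorem 2.**

(1) *Every Gaussian process satisfying Assumption 1 has*
$$2\delta_P+p\,\delta_L\ge\frac{p(p-2)}{p-1}. \tag{6}$$

(2) *Conversely, let $\delta_P,\delta_L\ge0$ satisfy (6), and let $\Gamma$ have distinct positive eigenvalues. There is a sequence of finite Gaussian moving averages with covariance $\Gamma$ along which $\eta_k^2\to\delta_P\,\eta^2_{k,\rm IND}$ and $\Sigma_k\to\delta_L\Sigma_{k,\rm IND}$ for every $k$.*

*Proof.* By (2), $\mathrm E(\operatorname{tr}\Xi)^2=2\langle\operatorname{tr}D^2\rangle\le2\langle(\operatorname{tr}D)^2\rangle$. Hence (4) gives
$$(p-1)(2\delta_P+p\delta_L)=\mathrm E\|\Xi-\bar\xi I\|_F^2\ge(1-2/p)\langle(\operatorname{tr}D)^2\rangle\ge p(p-2). \tag{7}$$

For the converse use (5), and put $\sigma=\sum_i|v_i|^4$. Then $\sum_i\mathrm E\xi_{ii}^2=2\tau p^2\sigma$, $\mathrm E(\operatorname{tr}\Xi)^2=2\tau p^2$ and $\mathrm E\|\Xi\|_F^2=\tau p^2$. Thus
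$$\delta_P=\frac{\tau p(p\sigma-1)}{p-1},\qquad\delta_L=\frac{\tau p(1-2\sigma)}{p-1}.$$
The admissible $v$ correspond to orthonormal pairs in $\mathbb R^p$, so they form a connected set. It contains $p^{-1/2}(e^{\mathrm i\pi j/p})_{j\le p}$ and $2^{-1/2}(1,\mathrm i,0,\dots,0)^T$. Hence $\sigma$ takes every value in $[1/p,1/2]$, and varying $\sigma$ and $\tau$ covers the region (6).

The law of $\Xi$ is here invariant under conjugation by signed permutations. So the entries above the diagonal are uncorrelated with variance $\delta_L$, and a contrast $\sum_iw_i\xi_{ii}$ has variance $2\delta_P|w|^2$. Apply (3), and approximate as in Theorem 1. $\square$

**Corollary 1.** *Let $\delta_*=p(p-2)/\{(p-1)(p+2)\}$, and let $X$ be Gaussian and satisfy Assumption 1.*

(1) *We have $\max(\delta_P,\delta_L)\ge\delta_*$, and this is sharp.*

(2) *Write $X=\Gamma^{1/2}Z$, hold $Z$ and $\Lambda$ fixed, and let $\Phi$ be uniform on the orthogonal group. Then $\mathrm E_\Phi\,\eta_k^2\ge\delta_*\eta^2_{k,\rm IND}$ and $\mathrm E_\Phi\operatorname{tr}\Sigma_k\ge\delta_*\operatorname{tr}\Sigma_{k,\rm IND}$ for every $k$.*

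*Proof.* Part (1) is immediate from Theorem 2. In (2) the standardized PCs are $\Phi^TZ$. After averaging over $\Phi$, $A\mapsto\mathrm E(\operatorname{tr}A\Xi)^2$ is an orthogonally invariant quadratic form on traceless symmetric matrices, so it equals $2\delta\|A\|_F^2$ for some $\delta$. This space has dimension $(p-1)(p+2)/2$, and (7) gives $\delta\ge\delta_*$. Now use (3). $\square$

**Table 1.** Boundary values of the region (6).

| $p$ | 3 | 5 | 10 | 50 |
|---|---|---|---|---|
| $\delta_P=\delta_L=\delta_*$ | 0.30 | 0.54 | 0.74 | 0.94 |
| $\delta_P$ when $\delta_L=0$ | 0.75 | 1.88 | 4.44 | 24.49 |
| $\delta_L$ when $\delta_P=0$ | 0.50 | 0.75 | 0.89 | 0.98 |

Zhang and Tong found that dependence changed the standard error of $r_k$ little in absolute terms. In relative terms, Theorem 2 shows that neither statistic is always the more robust one.

## 4. Optimality of independent sampling in high dimensions

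Since $\delta_*\to1$, Corollary 1 suggests that for large $p$ and a typical orientation there is no gain at all. We now prove this when $p$ grows with $n$.

**Assumption 2.** The ratio $p/n$ tends to $c\in(0,\infty)$. For each $n$, $Z(t)$ is a stationary $p$-dimensional process with mean zero and identity covariance, and its sample mean satisfies $\mathrm E|\bar Z|^2=o(p)$. Either $Z$ is Gaussian, or it has the form (1) with all entries $e_a(t)$ independent, of mean zero and variance one, and with uniformly bounded fourth moments.

**Assumption 3.** We observe $X(t)=\Gamma^{1/2}Z(t)$, where $\Gamma=I+\sum_{k\le K}\theta_k\phi_k\phi_k^T$. Both $K$ and $\theta_1\ge\dots\ge\theta_K\ge0$ are fixed. The orthonormal frame $U=(\phi_1,\dots,\phi_K)$ is uniformly distributed and independent of $Z$.

The dynamics may change arbitrarily with $n$. Long memory and singular spectra are allowed.

### 4.1. A differential inequality

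Let $W$ be the $p\times n$ matrix with columns $n^{-1/2}\{Z(t)-\bar Z\}$, and let $S=WW^T$. Let $W_0$ be a centred Gaussian matrix whose entries have the same covariances as those of $W$. Write $\mu_n$ for the expected empirical distribution of the eigenvalues of $W_0W_0^T$. The $\mu_n$ have mean at most 1, so they are tight.

**Lemma 2.** *Under Assumption 2, $\operatorname{tr}S/p\to1$ in probability. Along any subsequence with $\mu_n\Rightarrow\mu$, the empirical distribution of the eigenvalues of $S$ converges to $\mu$ in probability.*

The proof is in the Appendix. For such a limit $\mu$, define
$$\psi(z)=\int\frac{t}{z-t}\,\mu(dt).$$

**Lemma 3.** *Under Assumption 2, suppose that $\mu$ is supported in $[0,b]$, with $b<\infty$, and is not the point mass at zero. Then for every $z>b$,*
$$c\psi^2<1\qquad\text{and}\qquad -z\psi'\ge\frac{\psi(1+\psi)(1+c\psi)}{1-c\psi^2}. \tag{8}$$

The Marchenko–Pastur law gives equality. The proof uses the resolvent method of Haagerup and Thorbjørnsen (2005), developed for general Gaussian matrices by Bandeira, Boedihardjo and van Handel (2023). That method needs a smallness condition on the covariance, which we do not assume. Step 1 obtains a substitute from the boundedness of the support, and stationarity makes it sufficient. The operator in Step 3 is of the kind used by Ajanki, Erdős and Krüger (2019).

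*Proof.* In this proof $W$ stands for $W_0$. It suffices to show that, for all real $\alpha$ and $\beta$,
$$-z\psi'\ge\psi+2\psi(\alpha+\beta+\alpha\beta)-\alpha^2-\beta^2/c. \tag{9}$$
Indeed $\psi>0$, and letting $\beta=\sqrt c\,\alpha\to\infty$ forces $c\psi^2<1$. The choices $\alpha=\psi(1+c\psi)/(1-c\psi^2)$ and $\beta=c\psi(1+\psi)/(1-c\psi^2)$ then give (8).

*Step 1: a reduction.* By stationarity, $\mathrm EZ(t)Z(s)^T=\int e^{\mathrm i(t-s)\omega}dF(\omega)$ for a positive semidefinite matrix measure $F$. Split $dF/d(\operatorname{tr}F)$ into terms of rank one. This gives a finite measure $\nu$ on $\mathbb C^p\times\mathbb C^n$ with
$$\mathrm E(W_{it}W_{js})=\int u_iw_t\,\overline{u_jw_s}\;\nu(du,dw). \tag{10}$$
This is the known separability of block Toeplitz matrices (Gurvits and Barnum, 2002). The form (10) survives multiplication of $W$ by fixed real matrices on either side, and in particular centring. Also $\mathrm EWW^T\preceq I$.

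We claim that we may assume, for some constant $L\ge1$ and some $\varepsilon_n\to0$,
$$\mathrm EW^TW\preceq LI,\qquad \operatorname{Var}(u^TWw)\le\varepsilon_n^2\ \text{ for all real unit }u,w. \tag{11}$$

Let $W_\circ$ be $W$ with its singular values truncated at $\sqrt b$. Since $\sqrt t$ is uniformly integrable under the $\mu_n$,
$$\mathrm E\|W-W_\circ\|_1=p\int(\sqrt t-\sqrt b)_+\,\mu_n(dt)=o(p). \tag{12}$$
Given $\varepsilon>0$, choose a maximal family $(u_i,w_i)_{i\le d}$ with the $u_i$ orthonormal, the $w_i$ orthonormal, and $\operatorname{Var}(u_i^TWw_i)\ge\varepsilon^2$. Then
$$\sum_i(|u_i^TWw_i|-\sqrt b)_+\le\sum_i|u_i^T(W-W_\circ)w_i|\le\|W-W_\circ\|_1.$$
Hence $d\,\mathrm E(\varepsilon|g|-\sqrt b)_+\le\mathrm E\|W-W_\circ\|_1$, where $g$ is standard normal. So $d=o(p)$ when $\varepsilon=\varepsilon_n$ tends to zero slowly enough.

Project out the $u_i$ on the left. On the right, project out the $w_i$ and the eigenvectors of $\mathrm EW^TW$ with eigenvalue above $L$, of which there are at most $p/L$. The new matrix satisfies (10) and, by maximality, (11). Its singular values are no larger than those of $W$, and it differs from $W$ by rank at most $p/L+o(p)$.

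Along a further subsequence its limit law is therefore supported in $[0,b]$ and lies within Kolmogorov distance $1/L$ of $\mu$. Inequality (9) is preserved by weak limits of laws on $[0,b]$. Letting $L\to\infty$ justifies the claim.

*Step 2: a matrix equation.* Put
$$H=\begin{pmatrix}0&W\\W^T&0\end{pmatrix},\qquad\mathcal E(A)=\mathrm E(\tilde HA\tilde H),$$
where the expectation is over an independent copy $\tilde H$ of $H$. The map $\mathcal E$ is completely positive and self-adjoint, with $\|\mathcal E(I)\|\le L$. Its norm is thus at most $L$ for both the operator and the trace norm.

Fix $\zeta$ with $\operatorname{Im}\zeta>0$. Let $R=(\zeta-H)^{-1}$ and $R_c=R-\mathrm ER$. Gaussian integration by parts gives $\mathrm E(HR)=\mathrm E\{\mathcal E(R)R\}$, that is,
$$\{\zeta-\mathcal E(\mathrm ER)\}\mathrm ER-I=\mathrm E\{\mathcal E(R_c)R_c\}. \tag{13}$$

Embed $u$ and $w$ in the two blocks of $\mathbb C^{p+n}$, and put $Y=uw^T+wu^T$. By (10), $\mathcal E(A)=\int YA\bar Y\,d\nu$. For a fixed $B$ with $\|B\|\le1$, $\operatorname{tr}(BYR_c\bar YR_c)$ is a sum of four products of two bilinear forms, such as $(w^TR_c\bar u)(\bar w^TR_cBu)$. For complex vectors $y$ and $y'$, the Gaussian Poincaré inequality and (11) give
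$$\mathrm E|y^TR_cy'|^2\le\mathrm E|y^TR\tilde HRy'|^2\le C_\zeta\,\varepsilon_n^2|y|^2|y'|^2.$$
Also $\int|u|^2|w|^2d\nu=\mathrm E\|W\|_F^2\le p$. By the Cauchy–Schwarz inequality, the right side of (13) has trace norm $O(\varepsilon_n^2p)=o(n)$.

Define $H_\circ$ from $W_\circ$ in the same way. By (12), the left side of (13) still has trace norm $o(n)$ when $R$ is replaced by $(\zeta-H_\circ)^{-1}$. Call this new left side $\Delta_n(\zeta)$. For any sequence with $\|B_n\|\le1$, the functions $n^{-1}\operatorname{tr}B_n\Delta_n(\zeta)$ are analytic and locally uniformly bounded off $[-\sqrt b,\sqrt b]$. By Vitali's theorem, they and their derivatives tend to zero at $x=\sqrt z$.

Write $A\simeq B$ when $\|A-B\|_1=o(n)$, and put
$$M=\mathrm E(x-H_\circ)^{-1},\qquad N=\mathrm E(x-H_\circ)^{-2}.$$
Their eigenvalues lie in a fixed compact subset of $(0,\infty)$. They are block diagonal, because $W$ and $-W$ have the same law. The relations $\Delta_n(x)\simeq0$ and $\Delta_n'(x)\simeq0$ yield
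$$M^{-1}\simeq x-\mathcal E(M),\qquad N\simeq M\{I+\mathcal E(N)\}M. \tag{14}$$

*Step 3: positivity.* On real symmetric matrices define $(A,B)=n^{-1}\operatorname{tr}AB$ and
$$\mathcal KA=M^{1/2}\mathcal E(M^{1/2}AM^{1/2})M^{1/2},\qquad T=M^{-1/2}NM^{-1/2}.$$
The map $\mathcal K$ is self-adjoint, order preserving and uniformly bounded in trace norm. By (14),
$$\mathcal KI\simeq xM-I,\qquad T-\mathcal KT\simeq M. \tag{15}$$
We claim that every sequence of symmetric matrices $A$ with bounded operator norm satisfies
$$(A,\mathcal KA)\le(A,A)+o(1). \tag{16}$$

Choose $C$ with $\pm A\preceq CT$. Then $\pm\mathcal K^jA\preceq C\mathcal K^jT$. For fixed $j$, (15) gives $\mathcal K^jT\simeq T-\sum_{i<j}\mathcal K^iM$, and each $\mathcal K^iM$ is positive semidefinite. Hence
$$\|\mathcal K^jA\|_1\le C\operatorname{tr}\mathcal K^jT\le C\operatorname{tr}T+o(n).$$
So $(A,\mathcal K^jA)\le C'+o(1)$, with $C'$ independent of $j$. For even $j$, Hölder's inequality for the spectral measure of $\mathcal K$ gives
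$$(A,\mathcal KA)\le(A,\mathcal K^jA)^{1/j}(A,A)^{1-1/j}.$$
Let $n\to\infty$ and then $j\to\infty$ to obtain (16).

*Step 4: a test matrix.* Let $I_1$ and $I_2$ be the projections on the blocks of sizes $p$ and $n$. Apply (16) to $A=T-V$, where
$$V=x^{-1}\{(1+2\alpha)I_1+(1+2\beta)I_2\}.$$
By (15), and since $(T,M)=(I,N)$,
$$(I,N)\ge2(V,M)-(V,V)+(V,\mathcal KV)-o(1). \tag{17}$$
The singular value decomposition of $W_\circ$ shows that
$$x(I_1,M)\to c(1+\psi),\qquad x(I_2,M)\to1+c\psi,\qquad z(I,N)\to1+c+2c\psi-4cz\psi'.$$
The map $\mathcal K$ exchanges the two diagonal blocks. Hence $(I_i,\mathcal KI_i)=0$, and $(I_1,\mathcal KI_2)=(I_1,\mathcal KI)\to c\psi$ by (15). Thus $z$ times the right side of (17) tends to
$$1+c+6c\psi+8c\psi(\alpha+\beta+\alpha\beta)-4c\alpha^2-4\beta^2.$$
This proves (9). $\square$

### 4.2. The proportion of variation and the loadings

For $\theta>\sqrt c$ put
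$$\lambda_*(\theta)=(1+\theta)\Big(1+\frac c\theta\Big),\qquad\rho_*(\theta)=\frac{1-c/\theta^2}{1+c/\theta}.$$
For $0\le\theta\le\sqrt c$ put $\lambda_*(\theta)=(1+\sqrt c)^2$ and $\rho_*(\theta)=0$. For independent Gaussian data with distinct spikes, $l_k\to\lambda_*(\theta_k)$ and $(a_k^T\phi_k)^2\to\rho_*(\theta_k)$ (Baik and Silverstein, 2006; Paul, 2007; Benaych-Georges and Nadakuditi, 2011). The bounds in the main theorem are therefore attained.

**Theorem 3.** *Under Assumptions 2 and 3, the following hold for $k=1,\dots,K$.*

(1) *The proportion of variation is at least as inflated as for independent data:*
$$p\,r_k\ge\sum_{j\le k}\lambda_*(\theta_j)-o_P(1).$$
*Also $l_1\ge\lambda_*(\theta_1)-o_P(1)$.*

(2) *For any deterministic sequence $J=o(p)$,*
$$\sum_{j\le J,\ l_j\ge1}(a_j^T\phi_k)^2\le\rho_*(\theta_k)+o_P(1).$$

(3) *If $l_1\to\lambda_*(\theta_1)$ in probability, then the empirical distribution of $l_1,\dots,l_p$ converges in probability to the Marchenko–Pastur law with ratio $c$.*

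The restriction $l_j\ge1$ discards only PCs whose variance is, in the limit, below average. Part (2) says that any $o(p)$ leading PCs of the remaining kind together capture no more of $\phi_k$ than one PC does under independence. By Markov's inequality, (1) and (2) also hold conditionally on $U$, outside a set of frames whose measure tends to zero.

*Proof.* It suffices to prove each statement along a subsequence of any given subsequence. So assume $\mu_n\Rightarrow\mu$. Let $b\le\infty$ be the upper end of the support of $\mu$, and let $m(z)=\int(z-t)^{-1}\mu(dt)=\{1+\psi(z)\}/z$.

We start with the usual finite-rank calculation (see Benaych-Georges and Nadakuditi, 2011). For non-real $z$, Lemma 2 and the uniformity of $U$ give $P_n=U^T(z-S)^{-1}U\to m(z)I$ in probability. Put $\Theta=\operatorname{diag}(\theta_k)$. Since $C_n=\Gamma^{1/2}S\Gamma^{1/2}$, the Woodbury identity gives
$$U^T(z-C_n)^{-1}U=(I+\Theta)^{-1/2}\{P_n^{-1}-z\Theta(I+\Theta)^{-1}\}^{-1}(I+\Theta)^{-1/2}.$$
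Consequently the matrix measure that puts mass $U^Ta_ja_j^TU$ at $l_j$ converges weakly, in probability, to $\operatorname{diag}(\pi_1,\dots,\pi_K)$. Here $\pi_k$ is the probability measure with
$$\int\frac{\pi_k(dt)}{z-t}=\frac{m(z)}{1-\theta_k\psi(z)}. \tag{18}$$

The difference $\operatorname{tr}C_n-\operatorname{tr}S=\sum_k\theta_k\phi_k^TS\phi_k$ has bounded mean, so $\operatorname{tr}C_n/p\to1$. Passing to a further subsequence, we take all these limits to be almost sure. Since $\Gamma\succeq I$, each $l_j$ is at least the $j$th eigenvalue of $S$. Therefore
$$\liminf l_J\ge b\quad\text{whenever }J=o(p). \tag{19}$$

*Proof of (2).* By (19), the upper limit of the sum is at most $\pi_k[\max(b,1),\infty)$. This is zero if $b=\infty$. It is also zero if $b=0$, since $\pi_k$ is then the point mass at zero.

Let $0<b<\infty$. On $(b,\infty)$ the function $\psi$ decreases strictly from $y_*=\psi(b+)$ to zero, and $y_*\le c^{-1/2}$ by Lemma 3. If $\theta_ky_*<1$, the right side of (18) is real, analytic and bounded on $(b,\infty)$, so $\pi_k[b,\infty)=0$. In this case put $z_k=b$.

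Otherwise let $z_k\ge b$ solve $\psi(z_k+)=1/\theta_k$. By (18), the only possible mass of $\pi_k$ in $[b,\infty)$ is an atom at $z_k$. With $y=1/\theta_k$, the mean value theorem and (8) give
$$\pi_k\{z_k\}=\lim_{z\downarrow z_k}\frac{(z-z_k)m(z)}{1-\theta_k\psi(z)}\le\frac{y(1+y)}{z_k}\cdot\frac{z_k(1-cy^2)}{y(1+y)(1+cy)}=\rho_*(\theta_k).$$

*Proof of (1).* If $b=\infty$, then $l_1\to\infty$. The same holds if $\mu$ has mean less than 1, because $\operatorname{tr}S/p\to1$ then rules out any subsequence with $\|S\|$ bounded. In both cases (1) follows. So let $b<\infty$ and let $\mu$ have mean 1.

The function $\varphi(y)=(1+y)(1+cy)/y$ decreases on $(0,c^{-1/2}]$, and $\lambda_*(\theta)=\varphi\{\min(1/\theta,c^{-1/2})\}$. Put $\vartheta(z)=z/\varphi\{\psi(z)\}$. By (8),
$$(\log\vartheta)'=\frac1z+\frac{(1-c\psi^2)\,\psi'}{\psi(1+\psi)(1+c\psi)}\le0.$$
Since $z\psi(z)\to1$ as $z\to\infty$, the function $\vartheta$ decreases to 1. For each $j\le K$ we have $\psi(z_j+)\le\min(1/\theta_j,c^{-1/2})$, and hence
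$$z_j\ge\vartheta(z_j+)\,\lambda_*(\theta_j)\ge\lambda_*(\theta_j). \tag{20}$$

It remains to show that $\liminf l_j\ge z_j$. If $z_j=b$, this is (19). If $z_j>b$, then $\pi_1,\dots,\pi_j$ have atoms of positive mass at $z_1\ge\dots\ge z_j$. For any $\varepsilon>0$, the matrix measure of $(z_j-\varepsilon,\infty)$ therefore has rank at least $j$ for large $n$. So that interval contains at least $j$ sample eigenvalues.

*Proof of (3).* Here $l_1$ is bounded, so (20) applies and forces $\vartheta(z_1+)=1$. By monotonicity, $z\psi=(1+\psi)(1+c\psi)$ for all $z>z_1$. This is the Marchenko–Pastur equation, and it determines $\mu$. Finally, $C_n-S$ has rank at most $2K$. $\square$

**Corollary 2.** *Let Assumption 2 hold.*

(1) *Under Assumption 3, $(a_1^T\phi_1)^2\le\rho_*(\theta_1)+o_P(1)$. In particular, $a_1^T\phi_1\to0$ in probability when $\theta_1\le\sqrt c$.*

(2) *For any deterministic positive definite $\Gamma$ and $X=\Gamma^{1/2}Z$,*
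$$\max_{w\ne0}\frac{w^TC_nw}{w^T\Gamma w}\ge(1+\sqrt c)^2-o_P(1).$$

*Proof.* Part (1) follows from Theorem 3, since $\lambda_*>1$. The maximum in (2) is $\|S\|$, so take $\theta_1=0$ in the theorem. $\square$

For asset returns, part (2) says that some portfolio has an in-sample variance that overstates its true variance by at least the factor familiar from independent data.

## 5. Three cautionary examples

In the first two examples $n=2h+1$ and $\omega_j=2\pi j/n$ for $j=1,\dots,h$. Both processes are stationary and Gaussian with $\bar Z=0$, so they satisfy Assumption 2. Recall that the extreme nonzero eigenvalues of a normalized white Wishart matrix tend to $(1\pm\sqrt c)^2$ (Bai and Silverstein, 2010).

**Example 1: exceptional orientations exist.** For a set $\mathcal I$ of frequency indices, consider the series
$$|\mathcal I|^{-1/2}\sum_{j\in\mathcal I}(g_j\cos t\omega_j+g_j'\sin t\omega_j),$$
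with independent standard normal coefficients. Let the coordinates of $Z$ be independent series of this form. The first uses $\lfloor\sqrt n\rfloor$ frequencies, and each of the others uses all the remaining ones. Take $K=1$, with $\phi_1$ the first coordinate vector.

Then $C_n$ is block diagonal. Its first block tends to $1+\theta_1$, and its second is a normalized Wishart matrix. If $1+\theta_1>(1+\sqrt c)^2$, then $a_1=\pm\phi_1$ with probability tending to 1. So the random orientation in Theorem 3 cannot be dropped: a PC with dynamics of its own can be helped greatly.

**Example 2: the smallest eigenvalue can be improved.** Let $\Gamma=I$ and $c=1/4$. Let $V$ be a $2h\times p$ matrix with orthonormal columns and rows $v_i^T$. With independent standard complex normal variables $g_j$, put
$$Z(t)=\sqrt2\sum_{j\le h}\operatorname{Re}\{g_je^{\mathrm it\omega_j}(v_{2j-1}+\mathrm iv_{2j})\}.$$
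Then $C_n=V^T\Omega V$, where $\Omega$ is diagonal and contains each exponential variable $|g_j|^2$ twice.

Condition on $\Omega$, and let $\mathcal T=\{y:|y|=1,\ y^T\Omega y\le0.3\}$. Let $w=\mathrm E\sup_{y\in\mathcal T}g^Ty$, where $g$ is an independent standard normal vector. By the Cauchy–Schwarz inequality and the law of large numbers,
$$\frac{w^2}n\le\frac{0.8}n\operatorname{tr}(\Omega+I/2)^{-1}\longrightarrow0.8\int_0^\infty\frac{e^{-t}\,dt}{t+1/2}<0.74.$$
By Gordon (1988), if $w<\sqrt{d-1}$, a uniform subspace of codimension $d$ misses $\mathcal T$ with probability at least $1-3.5\exp\{-(\sqrt{d-1}-w)^2/18\}$. Here $d=2h-p\sim0.75n$.

Averaging over $V$ shows that some deterministic sequence $V$ gives $P(l_p>0.3)\to1$, whereas $l_p\to0.25$ for independent data. Thus Corollary 2(2) has no mirror image at the lower end of the spectrum.

**Example 3: Gaussian marginals are not enough.** Fix $p$. Form $Z$ from independent blocks of length $p$, with a uniformly random starting phase. Each block consists of the columns of a uniform orthogonal matrix, multiplied by one independent $\chi_p$ variable. Then $Z$ is stationary and $Z(t)\sim N(0,I)$.

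Each complete block contributes a multiple of $I$ to $\sum_tZ(t)Z(t)^T$. For $X=\Gamma^{1/2}Z$, this gives $\delta_E=1$ and $\delta_P=\delta_L=0$. So (6) fails, and for $p\ge5$ the bound of Theorem 1 fails too.

## 6. Conclusion

For linear processes of fixed dimension, serial dependence can make selected parts of a PCA very accurate, but it saves at most a fraction $3/(p+1)$ of the total standardized variance. In the high-dimensional spiked model with a typical orientation it saves nothing. The formulae for independent data then give a best case that can be quoted without modelling the dynamics.

We have not treated a general high-dimensional population spectrum, nor high-dimensional innovations with dependent entries. Example 2 raises a further question: how large can the smallest sample eigenvalue of a stationary Gaussian series with identity covariance be?

## Appendix: proof of Lemma 2

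For any vectors $w_t$, the standard deviation of $n^{-1/2}\sum_tw_t^TZ(t)$ is at most $n^{-1/2}\sum_t|w_t|\le(\sum_t|w_t|^2)^{1/2}$. Centring is an orthogonal projection. So the covariance matrix of $\operatorname{vec}W$ has norm at most 1, and its trace is $p-\mathrm E|\bar Z|^2=p-o(p)$.

Write $W=\sum_\alpha e_\alpha B_\alpha$, with independent standardized variables $e_\alpha$ and deterministic matrices $B_\alpha$. Then $\operatorname{tr}S$ is a quadratic form in the $e_\alpha$, whose matrix has the same nonzero eigenvalues as this covariance matrix. The fourth moment bound gives $\operatorname{Var}(\operatorname{tr}S)=O(p)$, which proves the first assertion.

Fix a non-real $\zeta$ and put $f(W)=p^{-1}\operatorname{tr}(\zeta-H)^{-1}$, with $H$ formed from $W$ as in Section 4.1. Its gradient has squared Frobenius norm $O(1/p)$. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}f(W_0)=O(1/p)$. This settles the Gaussian case.

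In the linear case take $\alpha=(a,s)$ and $e_\alpha=e_a(s)$. Before centring, column $t$ of $B_\alpha$ is $n^{-1/2}$ times column $a$ of $G(t-s)$. Hence, whatever the coefficients,
$$B_\alpha B_\alpha^T\preceq n^{-1}\sum_jG(j)G(j)^T=I/n,\qquad\sum_\alpha\|B_\alpha\|_F^2\le p.$$
The function $f$ is bounded. Its first three derivatives in a direction $B$ are $O(\|B\|)$, $O(\|B\|_F^2/p)$ and $O(\|B\|\,\|B\|_F^2/p)$. The last bound thus also holds for the third derivative of $|f-\mathrm Ef(W_0)|^2$.

Replace the $e_\alpha$ one at a time by standard normal variables, as in Lindeberg's method (Chatterjee, 2006). The infinite sum causes no difficulty, because it converges in mean square and $f$ is Lipschitz. Taylor's theorem gives
$$\mathrm E|f(W)-\mathrm Ef(W_0)|^2\le\operatorname{Var}f(W_0)+\frac{C}{p\sqrt n}\sum_\alpha\|B_\alpha\|_F^2\longrightarrow0.$$
Convergence of these Stieltjes transforms proves the second assertion. $\square$

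## References

Ajanki, O. H., Erdős, L. and Krüger, T. (2019) Stability of the matrix Dyson equation and random matrices with correlations. *Probab. Theory Relat. Fields*, **173**, 293–373.

Anderson, T. W. (2003) *An Introduction to Multivariate Statistical Analysis*, 3rd edn. Wiley.

Bai, Z. and Silverstein, J. W. (2010) *Spectral Analysis of Large Dimensional Random Matrices*, 2nd edn. Springer.

Baik, J., Ben Arous, G. and Péché, S. (2005) Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, **33**, 1643–1697.

Baik, J. and Silverstein, J. W. (2006) Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivar. Anal.*, **97**, 1382–1408.

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023) Matrix concentration inequalities and free probability. *Invent. Math.*, **234**, 419–487.

Benaych-Georges, F. and Nadakuditi, R. R. (2011) The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, **227**, 494–521.

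Burda, Z. and Jarosz, A. (2022) Cleaning large-dimensional covariance matrices for correlated samples. *Phys. Rev. E*, **105**, 034136.

Chatterjee, S. (2006) A generalization of the Lindeberg principle. *Ann. Probab.*, **34**, 2061–2076.

Ding, X. and Yang, F. (2021) Spiked separable covariance matrices and principal components. *Ann. Statist.*, **49**, 1113–1138.

Gordon, Y. (1988) On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.*, **1317**, 84–106.

Gurvits, L. and Barnum, H. (2002) Largest separable balls around the maximally mixed bipartite quantum state. *Phys. Rev. A*, **66**, 062311.

Haagerup, U. and Thorbjørnsen, S. (2005) A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. Math.*, **162**, 711–775.

Hannan, E. J. (1976) The asymptotic distribution of serial covariances. *Ann. Statist.*, **4**, 396–399.

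Hong, D., Balzano, L. and Fessler, J. A. (2018) Asymptotic performance of PCA for high-dimensional heteroscedastic data. *J. Multivar. Anal.*, **167**, 435–452.

Liu, H., Aue, A. and Paul, D. (2015) On the Marčenko–Pastur law for linear time series. *Ann. Statist.*, **43**, 675–712.

Paul, D. (2007) Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica*, **17**, 1617–1642.

Rao, J. N. K. and Scott, A. J. (1981) The analysis of categorical data from complex sample surveys. *J. Am. Statist. Ass.*, **76**, 221–230.

Taniguchi, M. and Krishnaiah, P. R. (1987) Asymptotic distributions of functions of the eigenvalues of sample covariance matrix and canonical correlation matrix in multivariate time series. *J. Multivar. Anal.*, **22**, 156–176.

Zhang, X. and Tong, H. (2022) Asymptotic theory of principal component analysis for time series data with cautionary comments. *J. R. Statist. Soc. A*, **185**, 543–565. arXiv:2008.01496.
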